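\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}

\title{A Short Proof of the Convergence Theorem\\
for the Non-Local Means Filter on a Split Image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Jin, Grama and Liu for the
Non-Local Means Filter. The theorem concerns an interior pixel of a locally
$\beta$-H\"older image with $n$ pixels and additive Gaussian noise; the weights
are computed on one colour of a checkerboard and the mean is taken on the
other. The proof consists of one convexity inequality and one Gaussian
integral. For a constant filtering parameter $H$ it gives the rate
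$n^{-2\beta/(2\beta+2)}$ for all $\beta>0$, and the originally stated constant
for $\beta\le 8$; that constant is false for larger $\beta$. We also determine
how fast $H$ may decrease with $n$.
\end{abstract}

\section{Introduction}

Consider an image $f$ observed on the regular $N\times N$ grid $\mathbf I$ of
the unit square:
\begin{equation}\label{model}
Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathbf I,
\end{equation}
where the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables
and $\sigma>0$. The Non-Local Means Filter of Buades, Coll and Morel
(2005 \cite{BCM}) estimates $f(x_0)$ by a weighted mean $\sum_x w(x)Y(x)$ over a
search window. The weight $w(x)$ is proportional to $e^{-D(x)/H^2}$, where
$D(x)$ is the mean squared difference between the patches of $Y$ around $x$ and
around $x_0$, and $H>0$ is the filtering parameter.

Risk bounds for filters of this type on images with edges are due to
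Arias-Castro, Salmon and Willett (2012 \cite{ASW}) and to Maleki, Narayan and
Baraniuk (2012 \cite{MNB}), mainly with thresholded weights. For locally
H\"older images, Jin, Grama and Liu (2011 \cite{JGL11}) analysed a filter with
optimized weights by splitting the pixels into the two colours of a
checkerboard. With the same splitting they then obtained the rate
$n^{-2\beta/(2\beta+2)}$, $n=N^2$, for the exponential weights
(2012 \cite[Theorem~3]{JGL}). This is the theorem that we prove here. All our
references to \cite{JGL}, and our comments on it, concern the arXiv version.

The argument of \cite{JGL} has four stages: a risk bound for an ``Oracle''
filter built from the unknown $f$; a large deviation inequality for patch
distances; a union bound, to show that the estimated similarities are uniformly
close to the true ones; and a comparison of the two filters, on a good event and
on its complement. We know of no simpler argument for this theorem in the
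literature.

Our proof uses none of these stages. Every weighted mean over the search window
already has a small enough bias, so it is not necessary to know what the weights
converge to. All that matters is that $\E\sum_x w(x)^2$ be of order $1/M$, where
$M$ is the number of pixels averaged. Now, by convexity of $t\mapsto t^{-2}$,
any $M$ real numbers $Z_x$ satisfy
\begin{equation}\label{convex}
\left(\frac{e^{-Z_x}}{\sum_z e^{-Z_z}}\right)^{2}
=\frac1{M^2}\left(\frac1M\sum_z e^{Z_x-Z_z}\right)^{-2}
\le\frac1{M^3}\sum_z e^{2Z_z-2Z_x}.
\end{equation}
The random denominator has disappeared, and the expectation of the right-hand
side is bounded by a Gaussian integral.

The splitting and the conditional bias-variance decomposition are taken from
\cite{JGL11,JGL}. Applying Jensen's inequality to a normalizing sum of
exponentials is a standard device, and the Gaussian estimate is classical: see
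Laurent and Massart (2000 \cite{LM}) and Hsu, Kakade and Zhang
(2012 \cite{HKZ}). We include its proof. Our contribution is the observation
that these tools suffice.

The statement in \cite{JGL} requires some care. We prove it as printed when $H$
is a constant, which is how $H$ is introduced there, and $\beta\le8$. It is
false for $\beta>8$, and also false if it is read as uniform in $H$. For
$\beta\le1$ we prove the uniform version under the extra condition
$H^2\ln M\ge4\sigma^2$, in which the number $4$ cannot be lowered.

Section~\ref{sec main} defines the filter and states a risk bound for finite
$n$. Section~\ref{sec conv} contains the convergence theorem and its limits, and
Section~\ref{sec concl} concludes. All proofs are collected in
Section~\ref{sec proofs}.

\section{Main results}\label{sec main}

\subsection{Notations}

Let $\mathbf I=\{1/N,2/N,\dots,1\}^2$ and $n=N^2$. Fix $x_0\in\mathbf I$ and
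write $\U_{x_0,r}=\{x\in\mathbf I:\|x-x_0\|_\infty\le r\}$. The search window
has radius $h>0$ and the patches have radius $\eta\ge1/N$. As in the theorems of
\cite{JGL}, windows and patches are full squares: we assume throughout that
$\U_{x_0,h+\eta}$ is not cut by the border of the image. The local H\"older
condition, with $\beta>0$ and $L>0$, reads
\begin{equation}\label{holder}
|f(x)-f(y)|\le L\|x-y\|_\infty^\beta,\qquad x,y\in\U_{x_0,h+\eta}.
\end{equation}

Call the pixel $x_0+(i,j)/N$ even or odd according to the parity of $i+j$. Let
$\U$ be the set of even pixels of $\U_{x_0,h}$ and $\V$ the set of odd pixels of
$\U_{x_0,\eta}$. With $k=\lfloor Nh\rfloor$ and $l=\lfloor N\eta\rfloor\ge1$,
their cardinalities are
\begin{equation}\label{sizes}
M=k^2+(k+1)^2\ge nh^2,\qquad m=2l(l+1)\ge n\eta^2 .
\end{equation}
Finally, $T_xy=y+x-x_0$ is the translation taking $x_0$ to $x$.

\subsection{The Non-Local Means Filter on a split image}

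For $x\in\U$ put
\[
D(x)=\frac1m\sum_{y\in\V}\bigl(Y(T_xy)-Y(y)\bigr)^2 .
\]
The filter of \cite[Section~3]{JGL} is
\begin{equation}\label{filter}
\widehat f(x_0)=\sum_{x\in\U}e^{-D(x)/H^2}\,Y(x)\Big/\sum_{x\in\U}e^{-D(x)/H^2}.
\end{equation}
The central pixel is exceptional, since $D(x_0)=0$ while $\E D(x)\ge2\sigma^2$
for $x\ne x_0$. We therefore give its weight a name. For $a\ge1$ let
\[
Z_{x_0}=0,\quad a_{x_0}=a,\qquad
Z_x=\frac{D(x)-2\sigma^2}{H^2},\quad a_x=1\quad(x\ne x_0),
\]
and
\begin{equation}\label{weights}
\widehat f_a(x_0)=\sum_{x\in\U}w(x)Y(x),\qquad
w(x)=\frac{a_xe^{-Z_x}}{\sum_{z\in\U}a_ze^{-Z_z}}.
\end{equation}
The value $a=e^{2\sigma^2/H^2}$ gives exactly the filter (\ref{filter}). The
value $a=1$ amounts to replacing $D(x_0)$ by $2\sigma^2$. Corrections of this
kind are common in practice; see Salmon (2010 \cite{S}) and Wu, Tracey,
Natarajan and Noonan (2013 \cite{WTNN}).

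\subsection{A bound for the Mean Squared Error}

Write $R(\widehat f_a)=\E\bigl(\widehat f_a(x_0)-f(x_0)\bigr)^2$. All our upper
bounds come from the following inequality.

\begin{theorem}\label{th bound}
Let $a\ge1$ and $mH^2\ge64\sigma^2$. Suppose that $|f(T_xy)-f(y)|\le b$ for all
$x\in\U$ and $y\in\V\cup\{x_0\}$. Then
\begin{equation}\label{bound}
R(\widehat f_a)\le b^2+\frac{\sigma^2}{M}\Bigl(1+\frac{a^2}{M}\Bigr)e^{\Lambda},
\qquad\text{where}\quad
\Lambda=\frac{8b^2}{H^2}+\frac{512\sigma^4}{mH^4}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{proof bound}. Under (\ref{holder}) one can take
$b=Lh^\beta$.

\section{Convergence theorem of Non-Local Means}\label{sec conv}

From now on we use the search radius and the constant of \cite{JGL}:
\begin{equation}\label{h}
h=\Bigl(\frac{\sigma^2}{4\beta L^2}\Bigr)^{\frac1{2\beta+2}}n^{-\frac1{2\beta+2}},
\qquad
C=\frac{2^{\frac{2\beta+6}{2\beta+2}}\,\sigma^{\frac{4\beta}{2\beta+2}}\,
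L^{\frac4{2\beta+2}}}{\beta^{\frac{2\beta}{2\beta+2}}}.
\end{equation}
These two formulas say that
\begin{equation}\label{identities}
\frac{\sigma^2}{nh^2}=4\beta L^2h^{2\beta},\qquad
Cn^{-\frac{2\beta}{2\beta+2}}=8L^2h^{2\beta}.
\end{equation}
We first state the rate under explicit hypotheses.

\begin{theorem}\label{th rate}
Let $f$ satisfy (\ref{holder}) with $\beta>0$, and let $h$ be given by
(\ref{h}). If $H\ge4Lh^\beta$, $H^2\ge64\sigma^2/(N\eta)$ and
$1\le a\le\sqrt M$, then
\[
R(\widehat f_a)\le\frac{1+15\beta}{8}\,C\,n^{-\frac{2\beta}{2\beta+2}}.
\]
For the filter (\ref{filter}), the condition on $a$ means
$H^2\ln M\ge4\sigma^2$.
\end{theorem}

The proof is in Section~\ref{proof rate}. Now take the patch radius of
\cite{JGL},
\begin{equation}\label{eta}
\eta=c_0n^{-\alpha},\qquad c_0>0,\qquad
\frac{(1-\beta)^+}{2\beta+2}<\alpha<\frac12,
\end{equation}
and put $\delta_n=n^{\alpha-1/2}$. For constant $H$, the filter (\ref{filter})
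then meets the hypotheses of Theorem~\ref{th rate} for all large $n$.
Theorem~3 of \cite{JGL} asserts that, for some constant $c_1$, the conditions
$H>2c_1\delta_n$ and $H>\sqrt2Lh$ imply
\begin{equation}\label{JGL}
R(\widehat f\,)\le2C\left(\frac{1+2c_1\delta_n/H}{1-c_1\delta_n/H}\right)^{2}
n^{-\frac{2\beta}{2\beta+2}}.
\end{equation}
We shall not need the second condition. Below, $c_1>0$ may depend on
$\alpha,\beta,c_0,L,\sigma$, but never on $n$, $f$ or $x_0$.

\begin{theorem}\label{th JGL}
Let $f$ satisfy (\ref{holder}), and let $h$ and $\eta$ be given by (\ref{h}) and
(\ref{eta}).
\begin{enumerate}
\item[(i)] Let $H>0$ be a constant and $0<\beta\le8$; if $\beta=8$, keep the
convention of \cite{JGL} that $Nh$ is an integer. There is $c_1$, depending also
on $H$, such that (\ref{JGL}) holds whenever $H>2c_1\delta_n$.
\item[(ii)] Let $0<\beta\le1$. There is $c_1$, independent of $H$, such that
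(\ref{JGL}) holds whenever $H>2c_1\delta_n$ and $H^2\ln M\ge4\sigma^2$.
\item[(iii)] Let $0<\beta\le1$. There is $c_1$, independent of $H$, such that
$R(\widehat f_1)\le2Cn^{-\frac{2\beta}{2\beta+2}}$ whenever $H^2>2c_1\delta_n$.
\end{enumerate}
In (i) with $\beta<8$, and in (ii), the squared factor in (\ref{JGL}) can be
replaced by $1$.
\end{theorem}

The proof is in Section~\ref{proof JGL}. The range of real interest is
$\beta\le1$, since a function on a square with H\"older exponent larger than $1$
is constant. Part (iii) is included because the computation in
\cite[Section~6.3]{JGL} leads to (\ref{JGL}) with $H^2$ in place of $H$, and
treats $D(x_0)$ as if it were close to $2\sigma^2$. So that reading of the
theorem is covered too.

Neither the restriction on $\beta$ in (i) nor the extra condition on $H$ in (ii)
can be removed.

\begin{proposition}\label{prop}
Let $h$ and $\eta$ be given by (\ref{h}) and (\ref{eta}), let $f$ be any image,
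and fix any $c_1>0$.
\begin{enumerate}
\item[(i)] If $\beta>8$ and $H$ is constant, then (\ref{JGL}) fails for all large
$n$.
\item[(ii)] If $H=H_n$ satisfies $H^2\ln M\le\gamma\sigma^2$ for a fixed
$\gamma\in(0,4)$, then $n^{\frac{2\beta}{2\beta+2}}R(\widehat f\,)\to\infty$. In
particular, if $H^2=\gamma\sigma^2/\ln M$, then for all large $n$ the inequality
(\ref{JGL}) fails although $H>2c_1\delta_n$ and $H>\sqrt2Lh$.
\end{enumerate}
\end{proposition}

This is proved in Section~\ref{proof prop} and is not used in the other proofs.

\section{Conclusion}\label{sec concl}

For the split filter at an interior pixel of a locally H\"older image, the rate
of convergence follows from the second moments of the weights. Working with
these moments also avoids two difficulties in \cite{JGL}. Inequality (38) there
treats the terms of a patch distance as independent, which they are not when the
patches overlap; here a bound on their covariance is enough. The union bound
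there produces a factor $\sqrt{\ln n}$, which is omitted in (41); here no such
factor arises. The splitting is still used, and we make no claim about the
filter without it.

\section{Proofs of the main results}\label{sec proofs}

\subsection{Proof of Theorem \ref{th bound}}\label{proof bound}

We begin with the Gaussian integral.

\begin{lemma}\label{lemma}
Let $X$ be a Gaussian vector, with any mean, whose covariance matrix has all its
eigenvalues at most $v$. For every real $s$ with $2sv<1$,
\[
\ln\E e^{s\|X\|_2^2}\le\frac{s\,\E\|X\|_2^2}{1-2sv}.
\]
\end{lemma}

\begin{proof}
After a rotation the coordinates of $X$ are independent, and both sides are sums
over the coordinates. For one coordinate $\xi$, with mean $\mu$ and variance
$\tau\le v$,
\[
\ln\E e^{s\xi^2}=\frac{s\mu^2}{1-2s\tau}+\frac12\ln\frac1{1-2s\tau}
\le\frac{s(\mu^2+\tau)}{1-2s\tau}\le\frac{s\,\E\xi^2}{1-2sv},
\]
because $\ln t\le t-1$, and $s/(1-2s\tau)$ is nondecreasing in $\tau$ for either
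sign of $s$.
\end{proof}

If $x\in\U$ and $y\in\V$, then $y$ and $T_xy$ are both odd. Hence the weights
are independent of $(\varepsilon(x))_{x\in\U}$, and conditioning on them gives
\begin{equation}\label{BV}
R(\widehat f_a)=\E\Bigl(\sum_{x\in\U}w(x)\bigl(f(x)-f(x_0)\bigr)\Bigr)^2
+\sigma^2\sum_{x\in\U}\E w(x)^2 .
\end{equation}
The first term is at most $b^2$, since the weights are nonnegative with sum $1$.

For $x\ne x_0$ we have $D(x)=\|X\|_2^2$, where
$X=m^{-1/2}\bigl(Y(T_xy)-Y(y)\bigr)_{y\in\V}$, and
\[
2\sigma^2\le\E D(x)\le2\sigma^2+b^2 .
\]
For a unit vector $(u_y)_{y\in\V}$, the sums $\sum_yu_y\varepsilon(T_xy)$ and
$\sum_yu_y\varepsilon(y)$ both have standard deviation $\sigma$, so their
difference has variance at most $4\sigma^2$. Thus Lemma~\ref{lemma} applies to
$X$ with $v=4\sigma^2/m$. Take $s=\pm4/H^2$ and put
$\theta=2|s|v=32\sigma^2/(mH^2)\le1/2$. We obtain
\begin{align*}
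\ln\E e^{4Z_x}&\le\frac4{H^2}\Bigl(\frac{2\sigma^2+b^2}{1-\theta}-2\sigma^2\Bigr)
\le\frac{8(b^2+2\theta\sigma^2)}{H^2}=\Lambda,\\
\ln\E e^{-4Z_x}&\le\frac4{H^2}\Bigl(2\sigma^2-\frac{2\sigma^2}{1+\theta}\Bigr)
\le\frac{8\theta\sigma^2}{H^2}\le\Lambda .
\end{align*}
Both bounds also hold for $Z_{x_0}=0$. By the Cauchy--Schwarz inequality,
$\E e^{2Z_z-2Z_x}\le e^\Lambda$ for all $x,z\in\U$. Since all $a_z\ge1$, the
definition (\ref{weights}) and the convexity inequality (\ref{convex}) yield
\[
\E w(x)^2\le\frac{a_x^2}{M^3}\sum_{z\in\U}\E e^{2Z_z-2Z_x}
\le\frac{a_x^2\,e^\Lambda}{M^2}.
\]
As $\sum_xa_x^2\le M+a^2$, substituting in (\ref{BV}) gives (\ref{bound}). \qed

\subsection{Proof of Theorem \ref{th rate}}\label{proof rate}

Take $b=Lh^\beta$. By (\ref{sizes}) and the hypotheses,
$mH^2\ge\sqrt m\,H^2\ge64\sigma^2$ and $\Lambda\le\frac12+\frac18$. By
(\ref{sizes}) and (\ref{identities}), $\sigma^2/M\le4\beta b^2$. Hence
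Theorem~\ref{th bound} gives
\[
R(\widehat f_a)\le(1+8e^{5/8}\beta)\,b^2\le(1+15\beta)\,b^2,
\]
and $b^2=\frac18Cn^{-2\beta/(2\beta+2)}$ by (\ref{identities}). \qed

\subsection{Proof of Theorem \ref{th JGL}}\label{proof JGL}

It remains only to choose $c_1$. Note that $\delta_n$ decreases to $0$, and that
the squared factor in (\ref{JGL}) is at least $1+c_1\delta_n/H$ when
$H>2c_1\delta_n$.

\medskip\noindent\emph{The case $\beta\le1$.}
The constant in Theorem~\ref{th rate} is at most $2C$, so it suffices to check
the hypotheses of that theorem. By (\ref{eta}), $N\eta=c_0/\delta_n$ and
$n^{-2\beta/(2\beta+2)}\le\delta_n$. The two conditions on $H$ therefore hold as
soon as
\begin{equation}\label{K}
H^2\ge K\delta_n,\qquad K=\max\{2C,\ 64\sigma^2/c_0\}.
\end{equation}
This proves (iii), with $c_1=K/2$.

In (i), both (\ref{K}) and $H^2\ln M\ge4\sigma^2$ hold for all $n$ larger than
some $n_0$. With $c_1\ge H/(2\delta_{n_0})$, the hypothesis $H>2c_1\delta_n$
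forces $n>n_0$.

In (ii), choose $n_1\ge2$ such that $4\sigma^2/\ln n\ge K\delta_n$ for
$n\ge n_1$, and define $c_1$ by $4c_1^2\delta_{n_1}=K$. For $n\ge n_1$,
(\ref{K}) follows from $H^2\ln n\ge H^2\ln M\ge4\sigma^2$. For $n<n_1$ it
follows from $H^2>4c_1^2\delta_n^2\ge K\delta_n$.

\medskip\noindent\emph{The case $1<\beta\le8$ of (i).}
Join $y$ to $T_xy$ inside $\U_{x_0,h+\eta}$ by at most $k$ steps of supremum
norm $1/N$. By (\ref{holder}) we may take
$b=kLN^{-\beta}\le Lh^\beta k^{1-\beta}$. For large $n$, Theorem~\ref{th bound}
with the constant $a=e^{2\sigma^2/H^2}$ gives
\[
\frac{R(\widehat f\,)}{L^2h^{2\beta}}\le
\left[k^{2-2\beta}+\frac{4\beta\,nh^2}{2k^2+2k+1}\Bigl(1+\frac{a^2}M\Bigr)\right]
e^{\Lambda},\qquad\Lambda=O(\delta_n).
\]
By (\ref{identities}), this is to be compared with $16$ times the squared factor
in (\ref{JGL}). If $\beta<8$, the right-hand side tends to $2\beta<16$. If
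$\beta=8$ and $Nh=k$, the bracket equals $16-16/k+O(k^{-2})$, which is
eventually at most $16$, and $e^\Lambda\le1+c_1\delta_n/H$ for all $n$ if $c_1$
is large enough. In both cases the claim holds for $n$ larger than some $n_0$,
and we take $c_1\ge H/(2\delta_{n_0})$ as before. \qed

\subsection{Proof of Proposition \ref{prop}}\label{proof prop}

(i) Since $\sum_xw(x)^2\ge1/M$ and $M\sim2nh^2$, (\ref{BV}) and
(\ref{identities}) give
\[
R(\widehat f\,)\ge\frac{\sigma^2}M\sim\frac\beta4\,Cn^{-\frac{2\beta}{2\beta+2}}.
\]
Here $\beta/4>2$, while the squared factor in (\ref{JGL}) tends to $1$.

(ii) For the filter (\ref{filter}),
$w(x_0)=\bigl(1+\sum_{x\ne x_0}e^{-D(x)/H^2}\bigr)^{-1}$. Keep only the term
$\sigma^2\E w(x_0)^2$ in (\ref{BV}), apply Jensen's inequality, and then use
Lemma~\ref{lemma} with $s=-1/H^2$ and $v=4\sigma^2/m$. This gives
\[
R(\widehat f\,)\ge\sigma^2
\left(1+M\exp\Bigl(-\frac{2\sigma^2}{H^2+8\sigma^2/m}\Bigr)\right)^{-2}.
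\]
Fix $\gamma'\in(\gamma,4)$. Since $(\ln M)/m\to0$, we have
$(H^2+8\sigma^2/m)\ln M\le\gamma'\sigma^2$ for large $n$, whence
\[
M\,R(\widehat f\,)\ge\sigma^2\bigl(M^{-1/2}+M^{1/2-2/\gamma'}\bigr)^{-2}
\longrightarrow\infty .
\]
As $M$ is of order $n^{2\beta/(2\beta+2)}$, the first assertion follows. If
$H^2=\gamma\sigma^2/\ln M$, then $\delta_n/H\to0$ and $h/H\to0$, which gives the
second. \qed

\end{document}
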